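\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\xv}{\mathbf{x}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kv}{\boldsymbol{\chi}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Wt}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hypergraph Lagrangians on which gradient projection is slow\\ from every noncritical starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Xiao and Zhang proposed a gradient projection algorithm for the Lagrangian of an $r$-uniform hypergraph and estimated its convergence rate in terms of an unspecified {\L}ojasiewicz exponent. We show that for $r\ge4$ their estimates are attained with an exponent exponentially close to one, and that restarts do not improve the rate. Fix $r\ge4$, $\varepsilon>0$ and the parameters of the algorithm. For every large $n$ we construct an $r$-uniform hypergraph with at most $n$ vertices whose weight polynomial has exactly one critical point of positive value. From every noncritical starting point, and for all trial step sizes in the prescribed bounded interval, the distance to this point after $c$ iterations is $\Theta(c^{-1/(N-2)})$, where $N\ge\lfloor r/2\rfloor^{(1-\varepsilon)n}$. The corresponding upper bound holds on every $r$-uniform hypergraph with $n$ vertices for $N=r(3r-3)^{n-2}$. Thus the worst value of $N$ is $\Theta(r)^n$ for large $n$.
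\end{abstract}

\section{Introduction}

Lagrangians turn extremal questions about hypergraphs into polynomial optimization problems. Let $G$ be an $r$-uniform hypergraph ($r$-graph) with vertex set $V$, and let $\Delta=\{\xv\in\mathbb{R}^V_{\ge0}:\sum_v x_v=1\}$. The weight polynomial and the Lagrangian of $G$ are
\[
 f(\xv)=\sum_{e\in E(G)}\prod_{v\in e}x_v,\qquad \lambda(G)=\max_{\xv\in\Delta}f(\xv).
\]
For $r=2$, the theorem of Motzkin and Straus \cite{MS} expresses $\lambda(G)$ through the clique number. For larger $r$ the problem has a much richer algebraic structure; see \cite{HLLMZ,LP}.

Chang, Xiao and Zhang \cite{CXZ} compute Lagrangians by a gradient projection algorithm (GPA). It takes trial step sizes from a fixed interval $[\underline\alpha,\overline\alpha]$, for instance by the Barzilai--Borwein rule, and their experiments run it from several random starting points. Following Attouch and Bolte \cite{AB}, they estimate the convergence of the iterates $\xv_c$ to their limit $\xv_*$ in terms of a {\L}ojasiewicz exponent $\theta$. The rate is linear for $\theta=1/2$. For $\theta=1-1/N$ with $N>2$, the estimates of \cite[Theorem 3.7]{CXZ} read
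\begin{equation}\label{eq:rates}
 \|\xv_c-\xv_*\|=O\bigl(c^{-1/(N-2)}\bigr),\qquad f(\xv_*)-f(\xv_c)=O\bigl(c^{-N/(N-2)}\bigr).
\end{equation}
They give no bound on $N$. One could hope to improve \eqref{eq:rates} in three ways. A multilinear polynomial with coefficients $0$ and $1$ might be unable to have large $N$. Slow convergence might require a bad starting point. Or it might be avoided by a good choice of the trial step sizes. We rule out all three for $r\ge4$.

\begin{Thm}\label{thm:main}
Fix $r\ge4$, $\varepsilon>0$ and the parameters $\underline\alpha,\overline\alpha,\beta,\eta$ of GPA. For every sufficiently large $n$ there are an $r$-graph $G$ with at most $n$ vertices and an integer $N\ge\lfloor r/2\rfloor^{(1-\varepsilon)n}$ with the following properties.
\begin{enumerate}
\item[(1)] There is exactly one critical point $\xv_*\in\Delta$ with $f(\xv_*)>0$. In particular, $\xv_*$ is the unique maximizer.
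\item[(2)] Start GPA at any noncritical point of $\Delta$, and choose the trial step sizes in $[\underline\alpha,\overline\alpha]$ arbitrarily. Then no iterate is critical, and for all large $c$,
\[
 \gamma_1\le c^{1/(N-2)}\|\xv_c-\xv_*\|\le\gamma_2,\qquad
 \gamma_1\le c^{N/(N-2)}\bigl(\lambda(G)-f(\xv_c)\bigr)\le\gamma_2 .
\]
The constants $\gamma_1,\gamma_2>0$ depend only on $G$ and the parameters.
\item[(3)] There is a noncritical starting point from which every run satisfies $\|\xv_c-\xv_*\|_1\ge1$ for all $c\le2^N$.
\end{enumerate}
\end{Thm}

By (1), assertion (2) covers every point in the relative interior of $\Delta$. In the other direction, Proposition~\ref{prop:upper} shows that \eqref{eq:rates} always holds with $N=r(3r-3)^{n-2}$. Hence, for fixed $r\ge4$, the infimum $N(r,n)$ of the values $N$ for which \eqref{eq:rates} holds on all $r$-graphs with at most $n$ vertices satisfies
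\[
 \lfloor r/2\rfloor^{(1-o(1))n}\le N(r,n)\le r(3r-3)^{n-2}.
\]
Already for $4$-graphs, no positive exponent is valid for the iterates on all hypergraphs, and no exponent larger than $1$ is valid for the values.

Exponential degeneracy is classical for polynomials with unrestricted coefficients. The polynomial $z_n^{2d}+\sum_{i<n}(z_{i+1}-z_i^d)^2$ has a minimum of order $2d^n$ \cite[Example 1]{Ko}, and a strict local minimum of a polynomial of degree $r$ has order at most $(r-1)^n+1$ \cite{Gw}. We use the same chain of powers and realize it in a hypergraph at a cost of $1+o(1)$ vertices per variable. To remove repeated factors at this cost, we borrow the idea of disjoint recovery sets from the codes of Fazeli, Vardy and Yaakobi \cite{FVY}.

Sharpness of sublinear rates has been studied in other settings. Ochiai, Sekiguchi and Waki \cite{OSW} find exact rates for alternating projections, and Masiha, Kiyavash and Thiran \cite{MKT} prove first-order lower bounds under inequalities of {\L}ojasiewicz type. The obstacle to a bound for \emph{every} start is that a degenerate optimum usually attracts some fast trajectories along with the slow ones. For a semilinear heat equation, Ghisi, Gobbino and Haraux \cite{GGH} show that the fast solutions form a manifold of codimension one and must change sign. We use the simplex in a similar way: our maximizer lies on a face chosen so that no feasible trajectory can be fast. We know of no earlier lower bound of this kind for Lagrangians.

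Section~\ref{sec:gpa} recalls GPA and proves the upper bound. Section~\ref{sec:con} constructs the hypergraphs. Section~\ref{sec:conv} determines their critical points and proves Theorem~\ref{thm:main}. Section~\ref{sec:end} discusses what remains open.

\section{Gradient projection method}\label{sec:gpa}

We write $\|\cdot\|$ for the Euclidean norm and $\pi_\Delta$ for the Euclidean projection onto $\Delta$. A point $\xv\in\Delta$ is \emph{critical} if $\nabla f(\xv)^T(\xv'-\xv)\le0$ for all $\xv'\in\Delta$. By Euler's identity, this means that
\begin{equation}\label{eq:kkt}
 \partial_vf(\xv)\le rf(\xv)\quad\text{for all }v,\qquad\text{with equality if }x_v>0 .
\end{equation}

The parameters of GPA are $0<\underline\alpha\le\overline\alpha$, $\beta\in(0,1)$ and $\eta\in(0,1/2]$. At $\xv_c\in\Delta$ it chooses $\alpha_c\in[\underline\alpha,\overline\alpha]$ and sets
\[
 \bar\xv_c=\pi_\Delta(\xv_c+\alpha_c\nabla f(\xv_c)),\qquad \gv_c=\bar\xv_c-\xv_c,\qquad \xv_{c+1}=\xv_c+\rho_c\gv_c .
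\]
Here $\rho_c$ is the largest of $1,\beta,\beta^2,\dots$ with $f(\xv_{c+1})-f(\xv_c)\ge\eta\rho_c\gv_c^T\nabla f(\xv_c)$. We use exact arithmetic and no stopping test.

We need the following facts from \cite[Lemmas 3.1 and 3.2, Theorem 3.3]{CXZ}. The vector $\gv_c$ vanishes exactly when $\xv_c$ is critical, and $\|\gv_c\|^2\le\alpha_c\gv_c^T\nabla f(\xv_c)$. The numbers $\rho_c$ are bounded below by a positive constant depending on $G$ and the parameters. Every limit point of $\{\xv_c\}$ is critical. In particular,
\begin{align}
 \|\xv_{c+1}-\xv_c\|^2&\le(\overline\alpha/\eta)\bigl(f(\xv_{c+1})-f(\xv_c)\bigr),\label{eq:step}\\
 \|\gv_c\|^2+\gv_c^T\nabla f(\xv_c)&\le C\bigl(f(\xv_{c+1})-f(\xv_c)\bigr),\label{eq:incr}
\end{align}
where, in this section, $C$ depends on $G$ and the parameters.

The inequality $\|\pi_\Delta(\xv+\nabla f(\xv))-\xv\|\ge C^{-1}|f(\xv)-f(\xv_*)|^\theta$ stated in \cite[Theorem 3.4]{CXZ} can fail on the boundary. For one edge and an isolated vertex of small weight $t$, with equal weights on the edge, the left side is $O(t)$ while $f(\xv_*)-f(\xv)$ has order $t$. We therefore prove the upper bound directly, working face by face.

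\begin{Prop}\label{prop:upper}
Let $G$ be an $r$-graph on $n\ge r\ge3$ vertices. Every sequence generated by GPA converges and satisfies \eqref{eq:rates} with $N=r(3r-3)^{n-2}$.
\end{Prop}

\begin{proof}
D'Acunto and Kurdyka \cite{DK} proved that a polynomial $p$ of degree $r\ge2$ in $m$ variables with $p(0)=0$ and $\nabla p(0)=0$ satisfies $|p|^{1-1/R}\le C\|\nabla p\|$ near $0$, where $R=r(3r-3)^{m-1}$. Put $\theta=1-1/N$, $f_*=\lim f(\xv_c)$ and $\xi_c=f_*-f(\xv_c)$. By compactness, for each face $\Sigma$ of $\Delta$ we have $|f-f_*|^\theta\le C\|\nabla_\Sigma f\|$ at the points of $\Sigma$ where $|f-f_*|$ is small. Here $\nabla_\Sigma$ is the gradient along the affine hull of $\Sigma$.

Let $\bar\xv_c$ lie in the relative interior of $\Sigma$. Then $\alpha_c\nabla f(\xv_c)-\gv_c$ is orthogonal to $\Sigma$, so $\|\nabla_\Sigma f(\bar\xv_c)\|\le C\|\gv_c\|$. By \eqref{eq:incr}, $\gv_c\to0$ and $f(\bar\xv_c)-f(\xv_c)\le C(\xi_c-\xi_{c+1})$. For large $c$ it follows that
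\[
 \xi_c\le C\|\gv_c\|^{1/\theta}+C(\xi_c-\xi_{c+1})\le C(\xi_c-\xi_{c+1})^{1/(2\theta)} .
\]
Thus $\xi_c^{1-2\theta}$ increases by at least a positive constant at each step, as long as $\xi_c>0$. This gives $\xi_c=O(c^{-N/(N-2)})$. By \eqref{eq:step}, $\sum_{c\le i<2c}\|\xv_{i+1}-\xv_i\|\le C\sqrt{c\,\xi_c}=O(c^{-1/(N-2)})$. Summing over dyadic blocks completes the proof.
\end{proof}

\section{Construction of the hypergraphs}\label{sec:con}

Fix $r\ge4$ and an integer $k\ge2$, and put
\[
 d=\lfloor r/2\rfloor,\qquad K=2d+2,\qquad M=k+K+2 .
\]
We take an integer $b$ large in terms of $r,k$, and then an integer $L$ large in terms of $r,k,b$ and the parameters of GPA. Until the end of Section~\ref{sec:crit}, constants $C$ and those in $O(\cdot)$ depend only on $r,k$. Constants $C_b$ may also depend on $b$, and $o(1)$ refers to $L\to\infty$.

The hypergraph will be a complete $L$-partite $r$-graph in which each vertex is involved in boundedly many changes. The changes subtract a polynomial $\Phi$ that encodes the equations $z_{i+1}=z_i^d/b$.

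\subsection{Vertices and linear forms}

We use distinct powers of $10$, called \emph{shifts}. One shift is $1$. The next $2K(k+1)$ powers are named $p_{\nu,a}$ and $q_{\nu,a}$, for $1\le\nu\le K$ and $0\le a\le k$. At most $C_b$ subsequent powers serve as \emph{auxiliary} shifts. Since $L$ is large, a combination of shifts with integer coefficients in $[-4,4]$ vanishes modulo $L$ only if all coefficients vanish.

The vertices are divided into parts $V_j$, $j\in\mathbb{Z}_L$. The part $V_j$ contains an \emph{anchor} $o_j$, a \emph{reference} vertex $o'_j$, \emph{data} vertices $(j,1),\dots,(j,k)$, \emph{check} vertices $(j,k+1),\dots,(j,k+K)$, and one \emph{filler}. There are two exceptions. The vertex $(1,1)$ is absent, and $V_1$ has a second filler instead. The $K$ parts with indices $1-p_{\nu,1}+p_{\nu,0}$ have no filler. Thus $|V|\le L(M+1)$.

For a weighting $\xv$ and a non-anchor $v\in V_j$, define
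\[
 s_j=\sum_{v'\in V_j}x_{v'},\qquad u_v=2x_v-s_j,\qquad y_j=u_{o'_j},\qquad z_{j,a}=u_{j,a}-y_j\quad(1\le a\le k),
\]
with the convention $u_{1,1}=-s_1$. Each $s_j$ and $u_v$ has coefficients $\pm1$ on one part and $0$ elsewhere. Each $u_v$ has coefficient $-1$ at the anchor of its part. We write $s_J=\prod_{j\in J}s_j$, and $e_i$ for the elementary symmetric polynomial of degree $i$.

The \emph{constraints with base $j$} are the following linear forms. First come the $K$ \emph{checks}
\[
 E_{j,\nu}=\bigl(u_{j+p_{\nu,0},\,k+\nu}-y_{j+q_{\nu,0}}\bigr)+\sum_{a=1}^k\bigl(u_{j+p_{\nu,a},\,a}-y_{j+q_{\nu,a}}\bigr).
\]
Then come the \emph{differences} $y_j-y_{j+1}$, $u_v-y_{j+1}$ for each filler $v\in V_j$, and $u_{j,k}-u_{j+1,1}$. For $j=L$, the last of these is replaced by the \emph{terminal} constraint
\[
 \ell_0=u_{L,k}-y_1 .
\]
So there are $K+4$ types of constraint, with at most one of each type at each base.

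For $1\le\nu\le K$, the $\nu$th \emph{copy} of $z_{j,a}$ is
\[
 z^\nu_{j,a}=u_{j,a}-y_{j-p_{\nu,a}+q_{\nu,a}}-E_{j-p_{\nu,a},\,\nu}.
\]
The first two terms cancel. Hence $z^\nu_{j,a}$ is a signed sum of $2k$ forms $u_v$, one in each of the parts
\begin{equation}\label{eq:offsets}
 j+p_{\nu,a'}-p_{\nu,a},\qquad j+q_{\nu,a'}-p_{\nu,a}\qquad(0\le a'\le k,\ a'\ne a).
\end{equation}
Moreover, $z^\nu_{j,a}-z_{j,a}$ is a signed sum of one check and at most $C$ constraints $y_i-y_{i+1}$. Each constraint occurs in at most $C$ of these sums.

Next we define some polynomials in $\sv=(s_j)$, each of the form $\sum_A\prod_{g\in A}s_{j+g}$. All the sets $A$ below are pairwise disjoint sets of auxiliary shifts, and they do not depend on $j$.
\begin{itemize}
\item For each of $\psi_j$ and $\psi'_j$, use $b$ sets of size $d-1$.
\item For $\omega_j$, use one set of size $r-2d$. Thus $\omega_j=1$ if $r$ is even.
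\item For each type of constraint, use $b^3$ sets of size $r-2$. This defines $\Lambda_\ell$ for the constraint $\ell$ of that type with base $j$.
\end{itemize}
For $j\in\mathbb{Z}_L$ and $1\le a<k$, put
\[
 R_{j,a}=\psi_jz^1_{j,a+1}-\prod_{\nu=2}^{d+1}z^\nu_{j,a},\qquad
 R'_{j,a}=\psi'_jz^{d+2}_{j,a+1}-\prod_{\nu=d+3}^{2d+2}z^\nu_{j,a}.
\]
Finally, let $\Phi=\Phi_1+\Phi_2$, where
\[
 \Phi_1=\frac12\sum_{j,a}\omega_jR_{j,a}R'_{j,a},\qquad \Phi_2=\frac14\sum_{\text{constraints }\ell}\Lambda_\ell\,\ell^2 .
\]

\subsection{Edges}

Expand $\Phi$ in the forms $s_j$ and $u_v$, combining only the two equal cross terms in each $\ell^2$. This produces terms of two kinds. A \emph{main term} is $\pm\frac12$ times a product of $r$ forms; it comes from $\Phi_1$ or from a cross term in $\Phi_2$. A \emph{square term} is $\frac14u_v^2s_J$ with $|J|=r-2$. We call the index $j$ of the part of $u_v$ its \emph{center}, and $J$ its \emph{link}.

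\begin{Lem}\label{lem:terms}
\begin{enumerate}
\item[(i)] The factors of a main term belong to $r$ distinct parts. Different main terms have different sets of parts.
\item[(ii)] The center of a square term is not in its link. If two different square terms have centers and links $j,J$ and $j',J'$, then $J'\cup\{j'\}$ does not contain both $j$ and an element of $J$.
\item[(iii)] Each part occurs in at most $C_b$ terms.
\end{enumerate}
\end{Lem}

\begin{proof}
The parts of a main term have indices $j+A$, where $j$ is its base and $A$ consists of $r$ combinations of shifts with coefficients in $\{0,\pm1\}$. No shift occurs in two of them, and at most one is zero. So the parts are distinct.

Suppose $j+A=j'+A'$ for two main terms. Then $j-j'$ is congruent to the difference $\delta$ of an element of $A'$ and an element of $A$, and $A+\delta=A'$ as sets of formal combinations. A given shift occurs in at most one element of $A$ and at most one of $A'$. Since $r\ge3$, it occurs neither in some element of $A$ nor in its translate. Hence it does not occur in $\delta$. Thus $j=j'$ and $A=A'$. The set $A$ now identifies the term. Its auxiliary shifts identify the monomials chosen from $\psi,\psi',\omega$ or $\Lambda_\ell$, and in the last case the constraint $\ell$. Its other elements identify the forms $u_v$, and by \eqref{eq:offsets} also the index $a$. This proves (i).

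For a square term with base $i$, the center is $i+h$, where $h$ is zero or a non-auxiliary shift. The elements of the link are $i+g$ with $g$ auxiliary. The difference $g-h$ has no negative auxiliary coefficient. If two elements of $J'\cup\{j'\}$ have this difference, they must therefore be an element of $J'$ and $j'$, with the same $g$ and $h$. This determines the base, the type, the link and $u_v$, and proves (ii). Assertion (iii) holds because each base has at most $C_b$ terms and all offsets come from a set of size at most $C_b$.
\end{proof}

We now define $G$. Start with all $r$-sets of vertices that lie in $r$ distinct parts, and make two kinds of change.
\begin{itemize}
\item A main term with set of parts $S$ equals $\frac12\sum_e\pm\prod_{v\in e}x_v$, where $e$ runs over the transversals of $S$. Delete the transversals that have the plus sign.
\item For a square term $\frac14u_v^2s_J$ with center $j$ and $v\ne(1,1)$, add all edges consisting of $v$, another vertex of $V_j$, and a transversal of $J$.
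\end{itemize}
By Lemma~\ref{lem:terms}, no edge is deleted twice or added twice. Let $\xv_*$ give weight $1/L$ to each anchor and weight $0$ to all other vertices.

\begin{Lem}\label{lem:poly}
The weight polynomial of $G$ is $f(\xv)=F(\sv)-\Phi(\xv)$, where
\[
 F(\sv)=e_r(\sv)-\frac12\sum_{\rm main}s_S+\frac14\sum_{\rm square}s_j^2s_J .
\]
The vectors $\nabla f(\xv_*)$ and $\nabla F(\one)$ have constant coordinates. If $\sv\in[1/2,2]^L$, $\sum_j s_j=L$ and $\sum_j h_j=0$, then
\begin{equation}\label{eq:concave}
 \hv^T\nabla^2F(\sv)\hv\le-\frac{L^{r-2}}{2(r-2)!}\|\hv\|^2 .
\end{equation}
\end{Lem}

\begin{proof}
The deletions for a main term remove $\frac12s_S$ plus that term. The additions for a square term contribute $x_v(s_j-x_v)s_J=\frac14(s_j^2-u_v^2)s_J$, which is zero for $v=(1,1)$. This proves the formula.

A cross term of a difference has the form $-\frac12u_vu_{v'}s_J$, so it does not delete the transversal of anchors. The other main terms are permuted by $j\mapsto j+1$, and this preserves the sign of the transversal of anchors. Hence the anchors induce a regular $r$-graph, and $\partial_{o_j}f(\xv_*)$ does not depend on $j$. All constraints and copies vanish at $\xv_*$, so $\nabla\Phi(\xv_*)=0$. Therefore $\partial_vf(\xv_*)=\partial_jF(\one/L)$ for every $v\in V_j$, and both gradients are constant.

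For $i\ne j$ we have $\partial_i\partial_je_r=e_{r-2}-(s_i+s_j)e_{r-3}+O(L^{r-4})$. Since $\sum_jh_j=0$, it follows that $\hv^T\nabla^2e_r\hv=(-e_{r-2}+O(L^{r-3}))\|\hv\|^2$. Also $e_{r-2}=L^{r-2}/(r-2)!+O(L^{r-3})$. By Lemma~\ref{lem:terms}(iii), the Hessian of $F-e_r$ has norm at most $C_b$. This gives \eqref{eq:concave}.
\end{proof}

\subsection{A flat curve}

It is convenient to use the scaled weighting $\Xv=L\xv$, with $\Xv_*=L\xv_*$. By homogeneity, the critical points on $L\Delta$ correspond to those on $\Delta$. Put
\[
 m=L(k-1),\qquad N=2d^m,\qquad \zeta_0(t)=-t,\qquad \zeta_{i+1}(t)=\zeta_i(t)^d/b,\qquad \zeta_{j,a}=\zeta_{(j-1)(k-1)+a-1},
\]
where $1\le j\le L$ and $1\le a\le k$. Then $\zeta_{j+1,1}=\zeta_{j,k}$ for $j<L$, and $\zeta_{L,k}=\zeta_m$. The polynomial $\zeta_m^2$ is a positive multiple of $t^N$.

Define a weighting $\Gamma(t)$ as follows. References and fillers have weight $t/2$, and $(j,a)$ has weight $(t+\zeta_{j,a})/2$ for $a\le k$. The latter is zero for the absent vertex $(1,1)$. The check vertex in $E_{j,\nu}$ has weight $(t-\sum_{a=1}^k\zeta_{j+p_{\nu,a},a})/2$. The weights of the anchors are chosen so that $\sv=\one$.

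At $\Gamma(t)$, every constraint vanishes except $\ell_0=\zeta_m$. Also $z^\nu_{j,a}=z_{j,a}=\zeta_{j,a}$, and so $R_{j,a}=R'_{j,a}=0$. Hence $\Gamma(0)=\Xv_*$ and
\begin{equation}\label{eq:flat}
 f(\Xv_*)-f(\Gamma(t))=\tfrac14b^3\zeta_m(t)^2 .
\end{equation}

Let $\kv=\Gamma'(0)$. Its non-anchor coordinates equal $1/2$, except at the check vertices of the $K$ checks that contain $u_{1,1}$, where they equal $1$. These vertices lie in the parts without a filler. Consequently \emph{every} anchor coordinate of $\kv$ equals $-M/2$. This is the purpose of the fillers.

For $|t|\le4$ we have $t\zeta_i'=d^i\zeta_i$ and $d^i|\zeta_i|\le(d\,4^{d-1}/b)^i|t|$. Since $b$ is large, this gives
\begin{equation}\label{eq:curve}
 \Gamma(t)=\Xv_*+t\kv+O(|t|/b),\qquad t\Gamma'(t)=t\kv+O(|t|/b),\qquad d^m|\zeta_m|\le(2d)^{-m}|t|,
\end{equation}
where the first two estimates hold in each coordinate.

\section{Convergence analysis}\label{sec:conv}

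\subsection{Critical points}\label{sec:crit}

We first show that a critical point of positive value gives almost equal weight to all parts.

\begin{Lem}\label{lem:spread}
If $\xv\in\Delta$ is critical and $f(\xv)>0$, then $|Ls_j-1|\le C_bL^{-1/2}$ for all $j$.
\end{Lem}

\begin{proof}
An edge has at most two vertices in $V_j$. By \eqref{eq:kkt}, $rs_jf=\sum_{v\in V_j}x_v\partial_vf\le2f$, so $s_j\le2/r$. Put
\[
 U=\sum_i\ \sum_{I\not\ni i,\ |I|=r-2}s_i^2s_I=e_{r-1}(\sv)-re_r(\sv),\qquad Q=\sum_{\rm square}s_j^2s_J .
\]
We claim that $U\ge rQ/2$. For a square term, let $T=J\cup\{j\}$ and $\tau=\sum_{i\in T}s_i$. Assign to it two families of summands of $U$, indexed by pairs $(i,I)$.

The first family consists of the pairs $(i,T\setminus\{i\})$ with $i\in T$. Its sum is $\tau s_js_J\ge(r/2)\tau s_j^2s_J$. The second consists of the pairs $(j,(J\setminus\{i\})\cup\{l\})$ with $i\in J$ and $l\notin T$. Its sum is
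\[
 (1-\tau)s_j^2\sum_{i\in J}s_{J\setminus\{i\}}\ge(1-\tau)(r-2)\frac r2s_j^2s_J\ge r(1-\tau)s_j^2s_J .
\]
By Lemma~\ref{lem:terms}(ii), the first families are pairwise disjoint and are disjoint from all second families. Links with the same center are disjoint, and $r-3\ge(r-2)/2$, so a pair belongs to at most two second families. Adding the first sums and half of the second sums proves the claim.

The added edges contribute at most $Q/4$ to $f$. Hence $rf\le re_r+rQ/4\le e_{r-1}-U/2$. On the other hand, a set of $r-1$ vertices in distinct parts forms an edge with all but $C_b$ anchors. Averaging \eqref{eq:kkt} over the anchors gives $rf\ge(1-C_b/L)e_{r-1}$. Thus $U\le C_be_{r-1}/L$.

Let $\sv^{(i)}$ denote $\sv$ with its $i$th coordinate omitted. Then
\[
 e_{r-1}(\sv)=s_ie_{r-2}(\sv^{(i)})+e_{r-1}(\sv^{(i)})\le e_{r-2}(\sv^{(i)}),
\]
so $U\ge\|\sv\|^2e_{r-1}$. As $f>0$ implies $e_{r-1}>0$, we obtain $\|\sv\|^2\le C_b/L$.

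For $v\in V_j$, Lemma~\ref{lem:terms}(iii) now gives $|\partial_vf-e_{r-1}(\sv^{(j)})|\le C_b\|\sv\|_\infty^{r-1}\le C_bL^{-3/2}$. Let $s_j$ be a largest and $s_i$ a smallest coordinate, with $i\ne j$. Compare a vertex of positive weight in $V_j$ with any vertex of $V_i$ in \eqref{eq:kkt}. This yields
\[
 (s_j-s_i)\,e_{r-2}(\sv^{(i,j)})\le C_bL^{-3/2}.
\]
Finally, $(r-2)!\,e_{r-2}(\sv^{(i,j)})$ is the probability that $r-2$ independent samples from $\sv$ are distinct and avoid $i,j$. It is $1-o(1)$, and the lemma follows.
\end{proof}

The next lemma compares a scaled weighting with the curve $\Gamma$. All forms in it are evaluated at $\Xv$ unless another argument is shown.

\begin{Lem}\label{lem:est}
Let $\Xv\in\mathbb{R}^V$ satisfy $\sum_vX_v=L$, $\|\sv-\one\|_\infty\le L^{-1/3}$ and $|u_v|\le2$ for all $v$. Put
\[
 t=2X_{o'_1},\qquad \sigma=\sv-\one,\qquad \delta_{j,a}=z_{j,a}-\zeta_{j,a}(t).
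\]
Let $\delta=(\delta_{j,a+1})_{j,\,1\le a<k}$, let $E$ be the vector of all constraints, and let $D^2=\|\sigma\|^2+\|\delta\|^2+\|E\|^2$. Then:
\begin{enumerate}
\item[(a)] $\|\Xv-\Gamma(t)\|_\infty+|\zeta_m(t)|\le C\sqrt L\,D$;
\item[(b)] $f(\Xv_*)-f(\Xv)\ge D^2$;
\item[(c)] for $0\le\mu\le1$, the vector $\hv=\Gamma(t)-\mu t\Gamma'(t)-\Xv$ satisfies
\[
 \nabla f(\Xv)^T\hv\ge D^2-C_b(1-\mu d^m)^2\zeta_m(t)^2 .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
We have $|t|\le4$, and $\delta_{1,1}=0$ because $z_{1,1}=-t$. For $j<L$, the number $\delta_{j+1,1}-\delta_{j,k}$ is a signed sum of two constraints. So the vector of all $\delta_{j,a}$, including $a=1$, has norm at most $2\|\delta\|+C\|E\|$.

Since $y_1=t-1-\sigma_1$, the constraints $y_i-y_{i+1}$ give $|y_j-(t-1)|\le C\sqrt L\,D$ for all $j$. The numbers $\delta_{j,a}$ then control the data vertices. The constraints control the fillers and check vertices, and $\sigma$ controls the anchors. Also $\zeta_m=\ell_0-(y_L-y_1)-\delta_{L,k}$. This proves (a).

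Call a vector indexed by the pairs $(j,a)$, $a<k$, \emph{small} if its norm is at most
\[
 Z=C\|\delta\|+Cb\|E\|+C_b\|\sigma\| .
\]
Write $\epsilon^\nu_{j,a}=z^\nu_{j,a}-z_{j,a}$. The vector of these numbers has norm at most $C\|E\|$. We have $s_j(\hv)=-\sigma_j$ and
\[
 z^\nu_{j,a}(\Xv)=\zeta_{j,a}+\delta_{j,a}+\epsilon^\nu_{j,a},\qquad
 z^\nu_{j,a}(\hv)=-\mu t\zeta'_{j,a}-\delta_{j,a}-\epsilon^\nu_{j,a}.
\]
All quantities in this display are bounded by $C$. The vectors $(\psi_j-b)_j$ and $(\nabla\psi_j^T\hv)_j$ have norm at most $C_b\|\sigma\|$, and the same holds for $\psi'$. Substitute these expressions in $R_{j,a}$ and its derivative, and use
\[
 b\zeta_{j,a+1}=\zeta_{j,a}^d,\qquad b\zeta'_{j,a+1}=d\,\zeta_{j,a}^{d-1}\zeta'_{j,a}.
\]
We find that each of the four vectors
\[
 (R_{j,a}),\qquad(R'_{j,a}),\qquad(-\nabla R_{j,a}^T\hv),\qquad(-\nabla R_{j,a}'^{\,T}\hv)
\]
equals $b\delta$ plus a small vector. Since $\omega_j=1+o(1)$ and $\nabla\omega_j^T\hv=o(1)$, the Cauchy--Schwarz inequality gives
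\begin{equation}\label{eq:phi1}
 \min\{\Phi_1,\,-\nabla\Phi_1^T\hv\}\ge\tfrac14b^2\|\delta\|^2-CZ^2 .
\end{equation}

Next, $\Lambda_\ell=b^3+o(1)$ and $\nabla\Lambda_\ell^T\hv=o(1)$. We have $\ell(\hv)=-\ell(\Xv)$ for $\ell\ne\ell_0$, while $\ell_0(\hv)=-\ell_0(\Xv)+(1-\mu d^m)\zeta_m$. Therefore
\begin{equation}\label{eq:phi2}
 \Phi_2\ge\tfrac15b^3\|E\|^2,\qquad -\nabla\Phi_2^T\hv\ge\tfrac15b^3\|E\|^2-C_b(1-\mu d^m)^2\zeta_m^2 .
\end{equation}
By Lemma~\ref{lem:poly}, both $F(\one)-F(\sv)$ and $-\nabla F(\sv)^T\sigma$ are at least $L^{r-2}\|\sigma\|^2/C$. Add these bounds to \eqref{eq:phi1} and \eqref{eq:phi2}. The resulting coefficients of $\|\delta\|^2$, $\|E\|^2$ and $\|\sigma\|^2$ are at least
\[
 b^2/4-C,\qquad b^3/5-Cb^2,\qquad L^{r-2}/C-C_b .
\]
All three exceed $1$ by the choice of $b$ and $L$. This proves (b) and (c).
\end{proof}

\begin{Thm}\label{thm:unique}
The point $\xv_*$ is the only critical point of positive value.
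\end{Thm}

\begin{proof}
A maximizer is a critical point of positive value, so it suffices to show that any such point $\xv$ equals $\xv_*$. By Lemma~\ref{lem:spread}, Lemma~\ref{lem:est} applies to $\Xv=L\xv$, with $0\le t\le4$.

First take $\mu=1-1/(4M)$. By \eqref{eq:curve},
\[
 \Xv+\hv=\Xv_*+\frac{t}{4M}\kv+O(t/b).
\]
Its anchor coordinates are at least $1/2-C/b$, and its other coordinates are at least $t/(8M)-Ct/b$. So it lies in $L\Delta$, and criticality gives $\nabla f(\Xv)^T\hv\le0$. By (a), (c) and \eqref{eq:curve},
\[
 \|\Xv-\Gamma(t)\|_\infty\le C_b\sqrt L\,(2d)^{-m}t=o(1)\,d^{-m}t .
\]
If $t=0$, then $\Xv=\Xv_*$.

Suppose $t>0$. The last estimate and \eqref{eq:curve} show that all non-anchor coordinates of $\Xv$ are positive. Now take $\mu=d^{-m}$. Each anchor coordinate of $\hv$ is at least $d^{-m}t(M/2-C/b-o(1))>0$, and the coordinates of $\hv$ sum to zero. Thus $\hv$ is a feasible direction at $\Xv$. The error term in (c) vanishes, so $D=0$. By (a), $\zeta_m(t)=0$, which contradicts $t>0$.
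\end{proof}

A projection could conceivably land exactly on $\xv_*$. We exclude this as well.

\begin{Lem}\label{lem:nohit}
If a step of GPA produces $\xv_{c+1}=\xv_*$, then $\xv_c=\xv_*$.
\end{Lem}

\begin{proof}
We omit the index $c$. For some real $\vartheta$, we have $\bar x_v=\max\{x_v+\alpha\partial_vf(\xv)-\vartheta,0\}$ for all $v$. Since $\xv_*=(1-\rho)\xv+\rho\bar\xv$ with $0<\rho\le1$, we have $\bar x_{o'_j}=0$. Hence $\vartheta\ge\alpha\partial_{o'_j}f(\xv)$. With $P_j=\partial_{o_j}f-\partial_{o'_j}f$, this gives $\bar x_{o_j}\le x_{o_j}+\alpha|P_j(\xv)|$, and so $1/L\le x_{o_j}+\overline\alpha|P_j(\xv)|$. Therefore
\begin{equation}\label{eq:hit}
 \|\xv-\xv_*\|_1=2\sum_j\max\{1/L-x_{o_j},0\}\le2\sum_j\min\{1/L,\ \overline\alpha|P_j(\xv)|\}.
\end{equation}
Only added and deleted edges contribute to $P_j$. Thus $P_j$ is a signed sum of at most $C_b$ monomials of degree $r-1\ge3$, and each variable occurs in at most $C_b$ of the $P_j$. Let $w_j$ be the largest weight of a variable in $P_j$, or $0$ if there is none. The $j$th minimum in \eqref{eq:hit} is at most $C_b\overline\alpha^{1/3}L^{-2/3}w_j$, and $\sum_jw_j\le C_b$. Hence $\|\xv-\xv_*\|_1=o(1)$.

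All coordinates are therefore $o(1)$ on the segment from $\xv$ to $\xv_*$. Since $P_j(\xv_*)=0$ by Lemma~\ref{lem:poly}, the mean value theorem gives $\sum_j|P_j(\xv)|\le o(1)\|\xv-\xv_*\|_1$. Now \eqref{eq:hit} forces $\xv=\xv_*$.
\end{proof}

\subsection{Convergence rate}

We now give local conditions under which every convergent, nonterminating run is slow. In this subsection, positive constants $C$ and $\kappa$ may depend on $G$ and the parameters of GPA, but not on the run.

Let $\Tt=\{\hv:\sum_vh_v=0\}$, let $\Pi$ be the orthogonal projection onto $\Tt$, and put $\nabla_\Tt f=\Pi\nabla f$. For a point $\xv_*\in\Delta$ with support $S\ne V$, let $\Wt$ consist of the vectors of $\Tt$ supported on $S$. Let $H$ be the restriction of $\Pi\nabla^2f(\xv_*)$ to $\Tt$, and put $\xi(\xv)=f(\xv_*)-f(\xv)$.

\begin{Thm}\label{thm:local}
Assume the following for an integer $N\ge4$.
\begin{enumerate}
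\item[(A1)] $\nabla_\Tt f(\xv_*)=0$, and $H$ is negative semidefinite. Its kernel is spanned by a vector $\kv$ that is constant on $S$ and positive outside $S$.
\item[(A2)] $H\hv\notin\Wt$ for every nonzero $\hv\in\Wt$.
\item[(A3)] $\xi(\xv)\ge\kappa\|\xv-\xv_*\|^N$ for $\xv\in\xv_*+\Tt$ near $\xv_*$. Moreover, $\xi=O(t^N)$ along some analytic curve in $\xv_*+\Tt$ that passes through $\xv_*$ at $t=0$ with nonzero velocity.
\end{enumerate}
If a sequence generated by GPA converges to $\xv_*$ without reaching it, then for all large $c$,
\[
 \kappa c^{-1/(N-2)}\le\|\xv_c-\xv_*\|\le Cc^{-1/(N-2)},\qquad
 \kappa c^{-N/(N-2)}\le\xi(\xv_c)\le Cc^{-N/(N-2)} .
\]
\end{Thm}

\begin{proof}
Normalize $\|\kv\|=1$. Write $\yv=\xv-\xv_*=\tau\kv+\wv$ with $\wv\perp\kv$. We attach a subscript $c$ or a bar to these quantities at $\xv_c$ or $\bar\xv_c$. Throughout, $c$ is large, and we omit it when only one step is involved.

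\emph{Step 1: the flat coordinate $\tau$ is comparable with $\|\yv\|$.}
The common value $\chi_S$ of $\kv$ on $S$ is negative. On $\Delta$ we have $\tau=\sum_{v\notin S}(\chi_v-\chi_S)x_v$. Hence $\tau\ge0$ and $\dist(\yv,\Wt)\le C\tau$.

Since $\|\gv\|\le\alpha\|\nabla_\Tt f(\xv)\|\le C\|\yv\|$, the point $\bar\xv$ is positive on $S$. The optimality conditions for the projection give a vector $\boldsymbol\nu\ge0$, supported outside $S$, with
\begin{equation}\label{eq:proj}
 \bar\yv=\yv+\alpha\nabla_\Tt f(\xv)+\Pi\boldsymbol\nu=\yv+\alpha H\yv+\Pi\boldsymbol\nu+O(\|\yv\|^2).
\end{equation}
Taking the inner product with $\kv$, we obtain
\begin{equation}\label{eq:tau}
 \bar\tau\ge\tau+\kappa\|\boldsymbol\nu\|-C\|\yv\|^2 .
\end{equation}
Together, \eqref{eq:proj} and \eqref{eq:tau} imply
\[
 \dist(\yv,\Wt)+\dist(H\yv,\Wt)\le C(\tau+\bar\tau+\|\boldsymbol\nu\|+\|\yv\|^2)\le C(\bar\tau+\|\yv\|^2).
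\]
By (A2), the left side is a norm of $\yv\in\Tt$. Hence $\bar\tau\ge\kappa\|\yv\|$. Since $\rho_c$ is bounded below, $\tau_{c+1}\ge\rho_c\bar\tau_c\ge\kappa\|\yv_c\|$, and also $\|\yv_{c+1}\|\le C\|\yv_c\|$. Using \eqref{eq:tau} once more, we conclude that for large $c$,
\begin{equation}\label{eq:cone}
 0<\|\yv_c\|\le C\tau_c,\qquad \tau_{c+1}\ge\tau_c-C\tau_c^2 .
\end{equation}

\emph{Step 2: the projection becomes inactive.}
By \eqref{eq:cone}, at the iterates we have
\[
 \nabla_\Tt f=H\wv+O(\tau^2),\qquad \xi=-\tfrac12\wv^TH\wv+O(\tau^3).
\]
The point $\xv-\wv=\xv_*+\tau\kv$ lies in $\Delta$. The variational inequality for the projection therefore gives $(\alpha\nabla_\Tt f-\gv)^T(-\wv-\gv)\le0$. It follows that
\[
 \kappa\|\wv\|^2-C\tau^2\|\wv\|\le C(\|\wv\|+\tau^2)\|\gv\|,
\]
and so $\|\wv\|\le C(\|\gv\|+\tau^2)$. By \eqref{eq:incr}, $\xi_c\le C(\xi_c-\xi_{c+1})+C\tau_c^3$. Equivalently, $\xi_{c+1}\le(1-1/C)\xi_c+\tau_c^3$. Divide by $\tau_{c+1}^2$ and use \eqref{eq:cone}. This shows that
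\begin{equation}\label{eq:tangent}
 \xi_c=o(\tau_c^2),\qquad\text{and hence}\qquad \wv_c=o(\tau_c)\qquad(c\to\infty).
\end{equation}
The coordinates of $\xv_c$ outside $S$ are now at least $\kappa\tau_c$, whereas $\nabla_\Tt f(\xv_c)=o(\tau_c)$. Thus $\gv_c=\alpha_c\nabla_\Tt f(\xv_c)$ for large $c$, and \eqref{eq:incr} yields
\begin{equation}\label{eq:grad}
 \|\nabla_\Tt f(\xv_c)\|^2\le C(\xi_c-\xi_{c+1}).
\end{equation}

\emph{Step 3: the upper bounds.}
The Morse lemma for degenerate critical points (see, for example, \cite{Fe}) gives analytic coordinates $(q,\mathbf{p})$ on $\xv_*+\Tt$, with $q$ scalar, in which $\xi=\varphi(q)+\|\mathbf{p}\|^2$. By (A3), $\varphi(q)\ge\kappa|q|^N$. On the curve in (A3) we have $\mathbf{p}=O(t^{N/2})=o(t)$, so $|q|$ is comparable with $|t|$. Thus $\varphi$ vanishes to order exactly $N$, and we may assume that
\[
 \xi=q^N+\|\mathbf{p}\|^2 .
\]
In particular $\|\nabla_\Tt f\|\ge\kappa(|q|^{N-1}+\|\mathbf{p}\|)\ge\kappa\xi^{1-1/N}$. By \eqref{eq:grad}, $\xi_c^{-(N-2)/N}$ increases by at least $\kappa$ at each step. Hence $\xi_c\le Cc^{-N/(N-2)}$, and (A3) gives the upper bound for $\|\yv_c\|$.

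\emph{Step 4: the lower bounds.}
Let $\gamma$ be the curve $\mathbf{p}=0$, parametrized by $q$ and oriented so that $\gamma'(0)$ is a positive multiple of $\kv$. Near $\xv_*$, write $\xv=\gamma(t)+\mathbf{n}$ with $\mathbf{n}\perp\gamma'(t)$. The function $t=t(\xv)$ is smooth, and its gradient is parallel to $\gamma'(t)$. Also $\|\mathbf{n}\|\le C\|\mathbf{p}\|\le C\|\nabla_\Tt f(\xv)\|$.

The analytic function $\nabla_\Tt f(\gamma(t))$ is $O(|t|^{N-1})$. So its derivative $\Pi\nabla^2f(\gamma(t))\gamma'(t)$ is $O(|t|^{N-2})$. Taylor expansion at $\gamma(t)$ gives
\[
 |\gamma'(t)^T\nabla_\Tt f(\xv)|\le C\bigl(|t|^{N-1}+|t|^{N-2}\|\mathbf{n}\|+\|\mathbf{n}\|^2\bigr)\le C\bigl(|t|^{N-1}+\|\nabla_\Tt f(\xv)\|^2\bigr).
\]
By \eqref{eq:tangent}, $t_c=t(\xv_c)$ is positive and comparable with $\tau_c$. Expanding $t$ along one step and using \eqref{eq:grad}, we find a constant $C_0$ with
\[
 |t_{c+1}-t_c|\le C_0t_c^{N-1}+C_0(\xi_c-\xi_{c+1}).
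\]
Put $\phi_c=t_c-C_0\xi_c$. Then $\phi_c/t_c\to1$ by \eqref{eq:tangent}, and $\phi_{c+1}\ge\phi_c-C\phi_c^{N-1}$. Therefore $\phi_{c+1}^{2-N}\le\phi_c^{2-N}+C$, which gives $\phi_c\ge\kappa c^{-1/(N-2)}$ for large $c$. The lower bound for $\|\yv_c\|$ follows, and (A3) gives the one for $\xi_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k$ with $(k-1)/(M+1)>1-\varepsilon$, choose $b$ as in Section~\ref{sec:con}, and put $L=\lfloor n/(M+1)\rfloor$. For large $n$, the hypergraph $G$ has at most $n$ vertices and $N=2d^{L(k-1)}\ge d^{(1-\varepsilon)n}$. Assertion (1) is Theorem~\ref{thm:unique}.

Suppose $\xv_0$ is not critical. Then $f(\xv_1)>f(\xv_0)\ge0$. Every limit point is critical and has positive value, so $\xv_c\to\xv_*$. By Lemma~\ref{lem:nohit}, no iterate equals $\xv_*$, and hence none is critical. It remains to verify (A1)--(A3), which we may do in the scaled coordinates. The set $S$ consists of the anchors.

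Lemma~\ref{lem:est}(a),(b) applies to all points of $\Xv_*+\Tt$ near $\Xv_*$. It gives
\[
 f(\Xv_*)-f(\Xv)\ge\kappa\bigl(\|\Xv-\Gamma(t)\|^2+t^N\bigr),\qquad t=2X_{o'_1}.
\]
Together with \eqref{eq:flat}, this proves (A3). It also shows that $H$ is negative semidefinite with kernel spanned by $\kv=\Gamma'(0)$. This vector is constant on the anchors and positive elsewhere, and $\nabla_\Tt f(\xv_*)=0$ by Lemma~\ref{lem:poly}. So (A1) holds.

For (A2), let $0\ne\hv\in\Wt$. Define $\hv'\in\Tt$ by moving the entry at each $o_j$ to $o'_j$. Then $\hv'\perp\Wt$, and $\hv,\hv'$ have the same sums over the parts. By Lemma~\ref{lem:terms}(iii), the norm of $\nabla^2\Phi(\Xv_*)$ is bounded by a constant $C_b$ independent of $L$. Hence \eqref{eq:concave} gives
\[
 \hv'^{\,T}\nabla^2f(\Xv_*)\hv\le\Bigl(C_b-\frac{L^{r-2}}{2(r-2)!}\Bigr)\|\hv\|^2<0 .
\]
Thus $H\hv\notin\Wt$. Assertion (2) now follows from Theorem~\ref{thm:local}.

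For (3), take $t_0=3/(2M)\le1/4$ and $\xv_0=\Gamma(t_0)/L$. By \eqref{eq:curve} and the choice of $b$, this point lies in $\Delta$, has positive weights, and satisfies $\|\xv_0-\xv_*\|_1\ge5/4$. In particular it is not critical. Since $|\zeta_m(t_0)|\le t_0^{d^m}$, equation \eqref{eq:flat} gives $\lambda(G)-f(\xv_0)\le4^{-N}$. For $c\le2^N$, we obtain from \eqref{eq:step} and the Cauchy--Schwarz inequality that
\[
 \|\xv_c-\xv_0\|_1^2\le nc\,(\overline\alpha/\eta)\,4^{-N}\le n(\overline\alpha/\eta)\,2^{-N}\le1/16
\]
for large $n$. This proves (3).
\end{proof}

\section{Conclusions}\label{sec:end}

For $r\ge4$, the sublinear estimates \eqref{eq:rates} are exact on suitable $r$-graphs for every noncritical start and every admissible choice of step sizes. On these hypergraphs every such run converges to the unique maximizer, yet $N$ is as large as $\Theta(r)^n$.

Theorem~\ref{thm:main} cannot hold for $r\le3$, because a unique maximizer then satisfies $\lambda(G)-f(\xv)\ge\kappa\|\xv-\xv_*\|^3$ near $\xv_*$. To see this, move all weight from the vertices with $\partial_vf(\xv_*)<r\lambda(G)$ to a vertex in the support of $\xv_*$. This increases $f$ by at least a constant times the weight moved, so it suffices to consider the remaining face. Along a feasible unit direction $\hv$ in that face, $(\lambda(G)-f(\xv_*+t\hv))/t^2$ is affine in $t$. It is nonnegative at $t=0$, and by compactness it is bounded below by a positive constant at a fixed small $t>0$. Hence it is at least $\kappa t$ for small $t$.

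We have not determined the exact exponential growth of $N(r,n)$, whose base lies between $\lfloor r/2\rfloor$ and $3r-3$. Our hypergraphs are very large, and we made no attempt to reduce the threshold on $n$. The lower bound also uses the fixed upper limit $\overline\alpha$. Unbounded adaptive steps are known to accelerate gradient descent under fourth-order growth \cite{DDJ}, and it would be interesting to know whether they help on these examples.

\end{document}
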